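\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathcal P}
\renewcommand{\S}{\mathcal S}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\transp}{\mathsf T}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Hidden Convex Subspaces and the Approximation of\\ Mixed Integer Quadratically Constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a fully polynomial approximation scheme for mixed integer quadratically constrained quadratic programs over a polytope, with a fixed number of integer variables and any number of nonconvex constraints, provided that all the quadratic functions are convex along a common subspace of fixed codimension. The subspace is not part of the input. The solution satisfies the linear and integrality constraints exactly, while the error in the objective and in each quadratic constraint is at most $\epsilon$ times the range of that function. Without quadratic constraints, this is the recent theorem of Del Pia for a fixed number of negative eigenvalues.

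The algorithm never computes the subspace. In fact, we prove that it is NP-hard to find one of any constant codimension, even if one of codimension one exists. We also give fully polynomial schemes, with the same guarantee, for two classes where no such subspace need exist. One of them allows arbitrarily many constraints whose Hessians each have a bounded number of negative eigenvalues and a bounded condition number.
\end{abstract}

\section{Introduction}

We study mixed integer quadratically constrained quadratic programs, which we write as
\begin{align}
\label{prob}
\tag{MIQCQP}
\begin{split}
\min & \quad q_0(x) \\
\text{s.t.} & \quad q_i(x) \le 0 \qquad i=1,\dots,m \\
& \quad Wx \le w \\
& \quad x \in \Z^p \times \R^{n-p}.
\end{split}
\end{align}
Here $q_i(x) = x^\transp H_i x + h_i^\transp x + c_i$, all data are rational, and the matrices $H_i$, which we call the Hessians, are symmetric. We assume throughout that $\P := \{x \in \R^n : Wx \le w\}$ is bounded, and we let $\S := \P \cap (\Z^p \times \R^{n-p})$.

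For $m=0$, Del Pia~\cite{DP26} showed that the problem has a fully polynomial approximation scheme when $p$ and the number of negative eigenvalues of $H_0$ are fixed. Our purpose is to obtain such a scheme when there are arbitrarily many nonconvex quadratic constraints.

Let $r_i := \max_{\S} q_i - \min_{\S} q_i$ be the range of $q_i$ on $\S$. We call $x^\diamond \in \S$ an \emph{$\epsilon$-approximate solution} if
$$
q_i(x^\diamond) \le \epsilon r_i \quad \text{for } i=1,\dots,m,
\qquad
q_0(x^\diamond) \le q_0(x) + \epsilon r_0 \quad \text{for every feasible } x.
$$
For $m=0$ this is the notion used in~\cite{Vav92,DP26}. Some violation of the quadratic constraints must be allowed, because feasibility is NP-hard with a single concave constraint of rank one~\cite{PV91}. Sizes are binary encoding lengths.

A linear subspace $V \subseteq \R^n$ is a \emph{convex subspace} for a family of symmetric matrices if each of them is positive semidefinite on $V$. For one matrix, the least codimension of a convex subspace is its number of negative eigenvalues. Thus condition (a) below extends the hypothesis of~\cite{DP26}.

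\begin{theorem}[Approximation algorithm for Problem~\ref{prob}]
\label{th main}
Fix $p$ and $k$, and fix one of the following conditions.
\begin{itemize}
\item[(a)] The matrices $H_0,\dots,H_m$ have a convex subspace of codimension at most $k$. This subspace is not given.
\item[(b)] We have $n>k$, and the sum of the $k+1$ smallest eigenvalues of each $H_i$ is nonnegative.
\item[(c)] The matrices $H_i$ are diagonal, and each of their nonnegative combinations has at most $k$ negative eigenvalues.
\end{itemize}
There is a deterministic algorithm that, given an instance of Problem~\ref{prob} with $\P$ bounded that satisfies the condition, and a rational $\epsilon \in (0,1]$, either correctly reports infeasibility or returns an $\epsilon$-approximate solution. Its running time on a Turing machine is polynomial in the size of the instance, the size of $\epsilon$, and $1/\epsilon$.
\end{theorem}

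Case (a) is our main result. Setting $m=0$ recovers Theorem~1 in~\cite{DP26}, whose proof begins by reducing to a bounded polyhedron. Case (b) contains, with $k = r+\lceil \kappa r\rceil$, every instance with $n>k$ in which each Hessian is either positive semidefinite, or has at most $r$ negative eigenvalues and condition number at most $\kappa$. The negative eigenvectors of different constraints may be unrelated. Neither (b) nor (c) is a special case of (a).

\begin{example}
Let $H_i := I - 2e^i(e^i)^\transp$ for $i=1,\dots,n$, where $e^i$ is the $i$th unit vector, and let $H_0 := 0$. Conditions (b) and (c) hold with $k=1$. If $\Pi$ is the orthogonal projector onto a convex subspace, then $\Pi_{ii} \le 1/2$ for all $i$. Hence the subspace has codimension at least $n/2$.
\end{example}

The lower bounds for $m=0$ discussed in~\cite{DP26} show that, unless $\mathrm P = \mathrm{NP}$, in case (a) both $p$ and $k$ must be fixed, and $1/\epsilon$ cannot be replaced by its logarithm. It is also not enough to bound the number of negative eigenvalues of each Hessian separately.

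\begin{example}
Given a 3SAT formula, let $\P \subseteq [0,1]^n$ require that the literals of each clause sum to at least one, and add the constraints $x_i - x_i^2 \le 0$. Each Hessian has one negative eigenvalue. A $1/2$-approximate solution has no coordinate in $[1/3,2/3]$, so rounding it gives a satisfying assignment.
\end{example}

Each of (a)--(c) implies that every Lagrangian Hessian $\sum_i \mu_i H_i$, with $\mu \ge 0$, has at most $k$ negative eigenvalues. We do not settle whether this weaker property alone yields a fully polynomial scheme.

\medskip
\noindent
\textbf{Related work. \ }
The scheme in~\cite{DP26} builds on work of Vavasis~\cite{Vav92} for continuous variables, and of Del Pia~\cite{DP18,DP23} for concave and for fixed rank mixed integer problems. These algorithms all place a mesh on a few directions that are computed in advance. Luo et al.~\cite{Luo19} treat an objective with few negative eigenvalues under convex quadratic constraints. Lu et al.~\cite{Lu19} branch on negative eigenvectors in the presence of nonconvex constraints. A mesh on all such eigenvectors has size exponential in their total number, which grows with $m$. Bienstock~\cite{Bie16} obtains a running time polynomial in $\log(1/\epsilon)$ when the total number of constraints is fixed and one of them is strictly convex.

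When a convex subspace is known, the coordinates orthogonal to it are complicating variables in the sense of Geoffrion~\cite{Geo72}, and one can place the mesh on them. Condition (b) is the quadratic case of $(k+1)$-plurisubharmonicity~\cite{HL13}. The inertia of combinations of the Hessians is used in~\cite{AL12} to study the topology of systems of quadratic inequalities. We are not aware of an earlier fully polynomial scheme under any of the conditions (a)--(c) when $m$ is part of the input.

\medskip
\noindent
\textbf{The main obstacle. \ }
For one Hessian, a convex subspace is found by diagonalization. For many Hessians this step is intractable, even if we accept a much larger codimension.

\begin{theorem}[Hardness of finding a convex subspace]
\label{th hard}
For every fixed $d \ge 1$, it is NP-hard to distinguish families of rational symmetric matrices that have a convex subspace of codimension one from those that have none of codimension at most $d$. This holds even if each matrix has exactly one negative eigenvalue.
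\end{theorem}

Nor can we simply remove the negative curvature of one violated constraint at a time. Each such step multiplies the number of subproblems by a power of $1/\epsilon$, and its directions need not be orthogonal to any common convex subspace.

\medskip
\noindent
\textbf{Our approach. \ }
For case (a) we build a search tree of logarithmic depth in which every node has a constant number of children. Each node is a convex set. On it we compute an approximate stationary point of a penalty function. Either this point is a solution, or its multipliers give a convex combination $G$ of the Hessians that is negative in the direction of every feasible point in the node. We then find a direction $v$ of large negative curvature for $G$, and add a convex cut after which the positive curvature of $G$ is comparable to the negative one. Finally, we branch on the linear functions $x \mapsto v^\transp G' x$, where $G'$ ranges over a constant number of recent matrices. We do so only to constant relative precision.

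The convex subspace $V$ appears only in the analysis. Along a path of the tree, the directions are nearly conjugate with respect to the recent matrices. We show that a determinant formed from their projections onto $V^\perp$ must then halve after a constant number of steps (Theorem~\ref{th ladder}). This bounds the depth.

For cases (b) and (c) we list polynomially many subspaces such that every Lagrangian Hessian is positive semidefinite on one of them. After branching along the subspace that belongs to an optimal multiplier, a semidefinite relaxation recovers the solution. In all cases, the integer variables are handled by a flatness argument, as in~\cite{Len83,DP26}.

\medskip
\noindent
\textbf{Organization of the paper. \ }
Section~\ref{sec subspaces} proves Theorem~\ref{th hard} and the depth bound. Section~\ref{sec systems} gives the algorithms for continuous systems of quadratic inequalities. Section~\ref{sec mixed} adds the objective and the integer variables, and proves Theorem~\ref{th main}.

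\section{Convex subspaces}
\label{sec subspaces}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\B(x,r)$ for the closed ball with center $x$ and radius $r$, and $\log$ for the binary logarithm. For a symmetric matrix $G$, we set $G(u,v) := u^\transp G v$ and $G(v) := G(v,v)$. We may assume $k \ge 1$.

\subsection{Hardness of finding a convex subspace}

A set of vertices of a hypergraph is \emph{independent} if it contains no edge. We use the following result, which builds on~\cite{GHS02}.

\begin{lemma}[\cite{Hol02}]
\label{lem Holmerin}
For every fixed $\alpha>0$, it is NP-hard to distinguish $2$-colorable $4$-uniform hypergraphs on $n$ vertices from those with no independent set of cardinality at least $\alpha n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th hard}]
For each edge $E=\{i_1,i_2,i_3,i_4\}$ of a $4$-uniform h ypergraph, define
$$
a_E := e^{i_1}+e^{i_2}+e^{i_3}-3e^{i_4}, \qquad H_E := (12-4/n) I - a_E a_E^\transp .
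$$
Since $\norm{a_E}^2=12$, the matrix $H_E$ has exactly one negative eigenvalue. Let $V$ be a subspace and let $\Pi$ be the orthogonal projector onto $V^\perp$. Then $H_E$ is positive semidefinite on $V$ if and only if $\norm{\Pi a_E}^2 \ge 4/n$.

If $u \in \{-1,1\}^n$ is a proper coloring, then $\abs{a_E^\transp u} \ge 2$ for every edge. Hence $u^\perp$ is a convex subspace.

Conversely, let $V$ be a convex subspace of codimension at most $d$, and set $z^i := \sqrt n\, \Pi e^i$. We have $\sum_i \norm{z^i}^2 \le nd$, so at least $n/2$ of these points lie in $V^\perp \cap \B(0,\sqrt{2d})$. This ball can be partitioned into at most $C_d$ sets of diameter less than $2/3$, where $C_d$ depends only on $d$. If the four points of an edge $E$ were in one set, we would get $\sqrt n \norm{\Pi a_E} < 2$, a contradiction. So there is an independent set of cardinality at least $n/(2C_d)$. The result follows from Lemma~\ref{lem Holmerin}.
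\end{proof}

\subsection{Ladders}

We now describe the structure that our algorithm leaves along each path of its tree. For the rest of the paper, let
$$
\ell := 2000 k^4 .
$$
Let $\gamma \in (0,1]$. A \emph{$\gamma$-ladder} of length $T$ is a sequence $(G_1,v_1),\dots,(G_T,v_T)$ of symmetric matrices and vectors with $\norm{G_j} \le 1$ and $\norm{v_j} \le 2$, such that for every $j$
\begin{align}
\nu_j := -G_j(v_j) & \ge \gamma, \tag{L1} \label{L1}\\
\abs{G_j(v_a,v_b)} & \le 40k\nu_j && \text{for } a,b \ge j, \tag{L2} \label{L2}\\
\abs{G_j(v_a,v_b)} & \le 2\nu_j/\ell && \text{for } j \le a < j+\ell \text{ and } b>a. \tag{L3} \label{L3}
\end{align}
The numbers $\nu_j$ may be of very different magnitudes, and nothing is required of $G_j$ on the earlier vectors. The next proof uses two standard devices: a basis of maximum determinant, as in~\cite{AK08}, and the determinant identity behind the elliptical potential lemma~\cite{APS11}.

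\begin{theorem}[Length of a ladder]
\label{th ladder}
If the matrices of a $\gamma$-ladder have a convex subspace of codimension at most $k$, then its length is less than $\ell k \lceil \log (24\ell/\gamma) \rceil$.
\end{theorem}

\begin{proof}
Suppose not. After truncation, the length is $T = \ell k \lceil \log(2/\sigma)\rceil$, where $\sigma := \gamma/(12\ell)$. Let $V$ be the convex subspace and $d$ its codimension. By~\eqref{L1}, $d \ge 1$. Let $U \in \R^{d \times n}$ have orthonormal rows and kernel $V$. We will find an index $j$ and a vector in $V$ on which $G_j$ is negative.

\smallskip
\noindent
\textbf{Choice of a window.}
For $0 \le t \le T$, define
$$
Z_t := \{v_a : a>t\} \cup \{\sigma U^\transp e^1,\dots,\sigma U^\transp e^d\},
\qquad
\Delta_t := \max_{z^1,\dots,z^d \in Z_t} \abs{\det [Uz^1 \ \cdots \ Uz^d]} .
$$
Then $\Delta_0 \le 2^d$ and $\Delta_T = \sigma^d$. By the choice of $T$, some multiple $t \le T-\ell$ of $\ell$ satisfies $\Delta_t \le 2\Delta_{t+\ell}$. We call $\{t+1,\dots,t+\ell\}$ the window.

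Let $z^1,\dots,z^d \in Z_{t+\ell}$ attain $\Delta_{t+\ell}$, and let $B := [Uz^1 \ \cdots \ Uz^d]$. For $a$ in the window, set $u_a := B^{-1} U v_a$. By Cramer's rule, $\norm{u_a}_\infty \le 2$.

\smallskip
\noindent
\textbf{A linear relation with small coefficients.}
For $t \le j \le t+\ell$, let $\Gamma_j := I + \sum_{a=j+1}^{t+\ell} u_a u_a^\transp$. Since $\Gamma_{j-1} = \Gamma_j + u_j u_j^\transp$, we have
$$
\prod_{j=t+1}^{t+\ell} \left(1 + u_j^\transp \Gamma_j^{-1} u_j\right) = \det \Gamma_t \le (\tr \Gamma_t / d)^d \le (1+4\ell)^k .
$$
As $\ln(1+4\ell) \le 10k$, some $j$ in the window satisfies
$$
u_j^\transp \Gamma_j^{-1} u_j \le e^{1/(200k^2)} - 1 \le \eta^2, \qquad \text{where } \eta^2 := \frac1{176k^2}.
$$
Set $\xi := \Gamma_j^{-1} u_j$, and $\theta_a := u_a^\transp \xi$ for $j < a \le t+\ell$. Then
$$
u_j = \xi + \sum_{a=j+1}^{t+\ell} \theta_a u_a,
\qquad
\norm{\xi}^2 + \sum_{a=j+1}^{t+\ell} \theta_a^2 = \xi^\transp \Gamma_j \xi \le \eta^2 .
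$$
Multiplying the first identity by $B$ shows that
$$
z := v_j - \sum_{a=j+1}^{t+\ell} \theta_a v_a - \sum_{i=1}^d \xi_i z^i \in V .
$$
The vectors $z^i$ are distinct, and each is either some $v_a$ with $a>t+\ell$ or one of the vectors $\sigma U^\transp e^i$. Grouping the terms, we can write
$$
z = v_j - g - f, \qquad g = \sum_{a \in A} \theta_a v_a, \qquad \sum_{a \in A} \theta_a^2 \le \eta^2, \qquad \norm f \le \sigma .
$$
Here $A$ consists of $j+1,\dots,t+\ell$ and at most $k$ indices beyond the window. Since $\abs A \le 2\ell$, we have $\sum_{a \in A} \abs{\theta_a} \le \eta \sqrt{2\ell}$.

\smallskip
\noindent
\textbf{Bounding $G_j(z)$.}
By~\eqref{L3} with $a=j$,
$$
2\abs{G_j(v_j,g)} \le \frac{4\nu_j}{\ell}\, \eta \sqrt{2\ell} \le \frac{\nu_j}4 .
$$
We split the sum $G_j(g) = \sum_{a,b \in A} \theta_a \theta_b G_j(v_a,v_b)$ into two parts. The first contains the diagonal terms in the window and the terms with both indices beyond it. By~\eqref{L2} and the Cauchy--Schwarz inequality, this part is at most $40k^2\nu_j\eta^2$. In every other term the indices are distinct and the smaller one is in the window, so~\eqref{L3} applies. These terms sum to at most $(2\nu_j/\ell) \cdot 2\ell\eta^2$. Hence $G_j(g) \le 44k^2\nu_j\eta^2 = \nu_j/4$, and
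$$
G_j(v_j-g) \le -\nu_j/2 \le -\gamma/2 .
$$
Finally, $\norm{v_j-g} \le 2+2\eta\sqrt{2\ell} \le 2\ell$. Therefore
$$
G_j(z) \le -\gamma/2 + 4\ell\sigma + \sigma^2 \le -\gamma/2 + 5\gamma/12 < 0,
$$
which contradicts $z \in V$.
\end{proof}

\section{Approximating systems of quadratic inequalities}
\label{sec systems}

\subsection{Normalized systems}

A \emph{normalized system} consists of a rational polytope $\P$ and rational quadratic functions $q_0,\dots,q_m$ with
$$
\B(0,1/n^2) \subseteq \P \subseteq \B(0,1), \qquad \norm{H_i} + \norm{h_i} \le 1, \qquad \abs{c_i} \le 1 .
$$
On $\P$, each $q_i$ is $2$-Lipschitz and satisfies $\abs{q_i} \le 2$. Let $\varphi := \max_i q_i$. The system is \emph{feasible} if $\varphi(x) \le 0$ for some $x \in \P$. A \emph{$\delta$-solution} is a point $y \in \P$ with $\varphi(y) \le \delta$. We always take $1/\delta$ to be a positive integer.

An algorithm \emph{solves} the system if it returns a $\delta$-solution or reports failure, and it never fails on a feasible system. In this section, polynomial means polynomial in the size of the input and in $1/\delta$, for fixed $k$. We use two standard results.

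\begin{lemma}[\cite{DK77}; Theorem~3 in \cite{DP23}]
\label{lem LDL}
Given a rational symmetric $G$, one can compute in polynomial time a rational nonsingular $R$ with $R^\transp G R$ diagonal. In particular, one can certify $G \succeq 0$ or find a rational $v$ with $G(v)<0$.
\end{lemma}

\begin{lemma}[Ellipsoid method; see Theorem~3.2.1 in \cite{GLS88}]
\label{lem ellipsoid}
Let $C \subseteq \B(0,3)$ be a closed convex set given by a strong separation oracle, and assume that it contains a ball of given radius $r \le 1$. A point of $C$ can be found in oracle time polynomial in the dimension and in $\log(1/r)$. The size of this point is bounded by a polynomial in these two quantities only.
\end{lemma}

The last assertion holds because the point is the center of an ellipsoid, and the centers are rounded to a precision fixed in advance.

\subsection{Stationary points and negative curvature}

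A \emph{cell} is a subset $\K$ of $\P$ defined by finitely many rational linear and convex quadratic inequalities. It is \emph{full} if it contains a ball of radius
$$
\rho := \frac{\delta}{256 k \ell n^2} .
$$
In this case $\B(0,2\rho) \subseteq \K-\K \subseteq \B(0,2)$.

The next lemma is the Frank--Wolfe method~\cite{FW56}, with its usual nonconvex analysis~\cite{LJ16}.

\begin{lemma}
\label{lem FW}
Let $\K$ be a full cell and let $Z$ be $\K$ or $\K-\K$. Let $\beta \ge 1$ and $\tau \in (0,1]$ be rational. Let $\psi$ be a function whose gradient is rational and computable in polynomial time at rational points. Assume that, on $Z$, $\abs\psi \le \beta$, $\norm{\nabla\psi} \le \beta$, and $\nabla\psi$ is $\beta$-Lipschitz. Given a rational $z_0 \in Z$, one can find $z \in Z$ with
$$
\psi(z) \le \psi(z_0), \qquad \nabla\psi(z)^\transp (z'-z) \ge -\tau \quad \text{for all } z' \in Z .
$$
The running time is polynomial in the input size, $\log(1/\rho)$, $\beta$, and $1/\tau$. The size of $z$ has a polynomial bound that does not depend on the description of $\K$.
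\end{lemma}

\begin{proof}
A linear function of norm at most $\beta$ can be minimized over $\K$ to within $\tau/4$. Indeed, by convexity, the points within $\tau/8$ of its minimum contain a ball of radius $\rho\tau/(16\beta)$, so it suffices to apply Lemma~\ref{lem ellipsoid} to its sublevel sets at multiples of $\tau/8$. Thus such a function can be minimized over $Z$ to within $\tau/2$.

At the current point $z$, let $z'$ be such an approximate minimizer for $\nabla\psi(z)$. If $\nabla\psi(z)^\transp(z'-z) \ge -\tau/2$, we stop. Otherwise we move to $z+s(z'-z)$, with $s := \tau/(32\beta)$. Since $Z$ has diameter at most $4$, the value of $\psi$ drops by at least $s\tau/2 - 8\beta s^2 = \tau^2/(128\beta)$. Hence there are at most $256\beta^2/\tau^2$ moves. Each of them combines $z$, with a fixed coefficient, with points whose size is bounded by Lemma~\ref{lem ellipsoid}.
\end{proof}

\begin{lemma}
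\label{lem stationary}
Given a full cell $\K$, one can find in polynomial time either a $\delta$-solution, or a point $y \in \K$ and a convex combination $G$ of $H_0,\dots,H_m$ such that
\begin{equation}
\label{eq valid}
G(x-y) \le -\delta/8 \qquad \text{for every } x \in \K \text{ with } \varphi(x) \le \delta/2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(x) := \sum_i \max\{0,\, q_i(x)-3\delta/4\}^2$. Apply Lemma~\ref{lem FW} on $\K$, with $\beta := 16(m+1)$ and $\tau := \delta^2/16$, starting from a point given by Lemma~\ref{lem ellipsoid}. Let $y$ be the result. If $\varphi(y) \le \delta$, we are done.

Otherwise, the numbers $\lambda_i := \max\{0,\, q_i(y)-3\delta/4\}$ have sum $\lambda>\delta/4$. Let $q := \sum_i \lambda_i q_i/\lambda$ and $G := \sum_i \lambda_i H_i/\lambda$. Then $q(y) \ge 3\delta/4$. Since $\nabla\psi(y) = 2\lambda\nabla q(y)$, we have $\nabla q(y)^\transp(x-y) \ge -\delta/8$ for all $x \in \K$. If also $\varphi(x) \le \delta/2$, then
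$$
\delta/2 \ge q(x) = q(y) + \nabla q(y)^\transp(x-y) + G(x-y) \ge 5\delta/8 + G(x-y) . \qedhere
$$
\end{proof}

Next we write $G$ as a difference of positive semidefinite matrices, in a way that is adapted to the cell. It is essential that the factor $8k$ below does not depend on $n$.

\begin{lemma}
\label{lem split}
Let $\K$ be a full cell. Let $G$ be a rational symmetric matrix with $\norm G \le 1$ and at most $k$ negative eigenvalues, and assume that $G(z) \le -\delta/8$ for some $z \in \K-\K$. One can find in polynomial time a vector $v \in \K-\K$ and matrices $P,N \succeq 0$ with $G = P-N$ such that, for $\nu := -G(v)$,
$$
\nu \ge \frac{\delta}{64k}, \qquad N(z) \le 8k\nu \quad \text{for all } z \in \K-\K .
$$
\end{lemma}

\begin{proof}
Let $\theta := \delta/64$ and start with $F := G$. While $F+\theta I$ is not positive semidefinite, we perform the following round.

Lemma~\ref{lem LDL} gives a vector $u_0$ with $F(u_0) < -\theta\norm{u_0}^2$. We scale it so that $\rho \le \norm{u_0} \le 2\rho$, which puts it in $\K-\K$. Starting from $u_0$, we apply Lemma~\ref{lem FW} to $z \mapsto F(z)$ on $\K-\K$, with $\tau := \theta\rho^2$. The result $u$ satisfies $F(u) \le -\tau$, and $F(u,z) \ge F(u)-\tau/2$ for all $z \in \K-\K$. Since $\K-\K$ is symmetric,
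\begin{equation}
\label{eq cross}
\abs{F(u,z)} \le 2\abs{F(u)} \qquad \text{for all } z \in \K-\K .
\end{equation}
We replace $F$ by $F + (Fu)(Fu)^\transp/\abs{F(u)}$.

The new matrix has $u$ in its kernel and agrees with the old one on the complementary hyperplane $(Fu)^\perp$. So it has one fewer negative eigenvalue, and there are at most $k$ rounds.

We always have $F \succeq G$, hence $\abs{F(u)} \le -G(u) \le 4$. By~\eqref{eq cross}, the quadratic form added in a round is at most $-4G(u)$ on $\K-\K$. As this set contains $\B(0,2\rho)$, it follows that $\norm F \le 1+4k/\rho^2$ throughout. Thus Lemma~\ref{lem FW} is always used with a polynomially bounded $\beta$.

Let $v$ minimize $G$ among $0$ and the vectors $u$ of all rounds. With the final $F$, set $P := F+\theta I$ and $N := P-G$. Both are positive semidefinite, and $N(z) \le 4k\nu + 4\theta$ on $\K-\K$. For the vector $z$ in the hypothesis, $N(z) \ge -G(z) \ge 8\theta$. Hence $k\nu \ge \theta$, which gives both inequalities.
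\end{proof}

In Lemmas~\ref{lem stationary} and~\ref{lem split}, the cell is accessed only through Lemmas~\ref{lem ellipsoid} and~\ref{lem FW}. So the polynomial bounds on the sizes of $y,G,v,P,N$ do not depend on the description of $\K$.

\subsection{Approximation algorithm for a hidden convex subspace}

\begin{proposition}[Hidden convex subspace]
\label{prop hidden}
For fixed $k$, there is a polynomial-time algorithm that solves every normalized system whose Hessians have a convex subspace of codimension at most $k$. It visits at most $(2k/\delta)^{O(k^9 \log (2k))}$ cells.
\end{proposition}

\begin{proof}
Let $\gamma := \delta/(64k)$ and $T := \ell k\lceil\log(24\ell/\gamma)\rceil$.

\smallskip
\noindent
\textbf{The algorithm.}
We explore the first $T$ levels of a tree of cells with root $\K_1 := \P$. Consider a cell $\K_a$ at level $a$, and use the indices $j<a$ for the data computed at its ancestors.
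\begin{enumerate}
\item Apply Lemma~\ref{lem stationary} to $\K_a$. If it gives a $\delta$-solution, return it and stop. Otherwise, obtain $y_a$ and $G_a$.
\item Apply Lemma~\ref{lem split} to $\K_a$ and $G_a$. Obtain $v_a,\nu_a,P_a,N_a$, and set
$$
\K'_a := \{x \in \K_a : P_a(x-y_a) \le 8k\nu_a\} .
$$
\item Let $J_a := \{j \ge 1 : a-\ell<j \le a\}$. For each choice of integers $s_j$ with $\abs{s_j} \le 40k\ell$, for $j \in J_a$, create the child
\begin{equation}
\label{eq child}
\left\{x \in \K'_a : \abs{G_j(v_a,x-y_a) - s_j\nu_j/\ell} \le \nu_j/\ell \ \text{ for all } j \in J_a\right\} .
\end{equation}
\end{enumerate}
We do not test the hypotheses of the two lemmas. Instead, we discard a cell if a subroutine fails, or exceeds the bound on time or on output size that holds under those hypotheses. If no $\delta$-solution is found, we report failure.

\smallskip
\noindent
\textbf{A path of full cells.}
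Assume that $\varphi(x^*) \le 0$ for some $x^* \in \P$, and suppose that the algorithm fails. Let $x^\circ := (1-\delta/8)x^*$ and $\B^\circ := \B(x^\circ,\rho)$. Since $\rho \le \delta/(8n^2)$, the ball $\B^\circ$ lies in $\P$ and within distance $\delta/4$ of $x^*$. Hence $\varphi \le \delta/2$ on $\B^\circ$.

We construct a path $\K_1,\dots,\K_T$ of cells that contain $\B^\circ$. Suppose that it has been constructed up to $\K_a$. This cell is full, and by~\eqref{eq valid}, $G_a(x-y_a) \le -\delta/8$ for all $x \in \B^\circ$. The matrix $G_a$ is a convex combination of the Hessians, so it has norm at most one and at most $k$ negative eigenvalues. Thus Lemma~\ref{lem split} applies. For $x \in \B^\circ$,
$$
P_a(x-y_a) \le N_a(x-y_a) \le 8k\nu_a ,
$$
so $\B^\circ \subseteq \K'_a$. Note that $y_a \in \K'_a$ as well.

For $j \le a$, let $D_j := (\K'_j-\K'_j) \cup \{v_j\}$. On $D_j$ we have $N_j \le 8k\nu_j$. We also have $P_j \le 32k\nu_j$ there, by the definition of $\K'_j$ and because $P_j(v_j) \le N_j(v_j)$. The Cauchy--Schwarz inequality for $P_j$ and for $N_j$ gives
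\begin{equation}
\label{eq bounded}
\abs{G_j(z,z')} \le 40k\nu_j \qquad \text{for all } z,z' \in D_j .
\end{equation}
The cells are nested, so both $v_a$ and $x^\circ-y_a$ belong to $D_j$. Therefore, for each $j \in J_a$, some integer $s_j$ with $\abs{s_j} \le 40k\ell$ satisfies
$$
\abs{G_j(v_a,x^\circ-y_a) - s_j\nu_j/\ell} \le \nu_j/(2\ell) .
$$
For $x \in \B^\circ$ we have $\abs{G_j(v_a,x-x^\circ)} \le 2\rho \le \nu_j/(2\ell)$. Hence the corresponding child contains $\B^\circ$, and we take it as $\K_{a+1}$.

\smallskip
\noindent
\textbf{Approximation guarantee.}
The pairs $(G_1,v_1),\dots,(G_T,v_T)$ along this path form a $\gamma$-ladder. Property~\eqref{L1} comes from Lemma~\ref{lem split}, and~\eqref{L2} from~\eqref{eq bounded}. For~\eqref{L3}, let $j \le a<j+\ell$ and $b>a$. Then $j \in J_a$, and $v_b$ is the difference of two points of $\K_{a+1}$. So~\eqref{eq child} gives $\abs{G_j(v_a,v_b)} \le 2\nu_j/\ell$.

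A convex subspace for the Hessians is also one for $G_1,\dots,G_T$. The length $T$ therefore contradicts Theorem~\ref{th ladder}, and the algorithm does not fail on a feasible system.

\smallskip
\noindent
\textbf{Running time.}
Each cell has at most $(80k\ell+1)^\ell$ children, and $T = O(k^5\log(2k/\delta))$. This gives the stated number of cells. Each cell is obtained from $\P$ by adding at most $(2\ell+1)T$ inequalities. Their sizes have a polynomial bound that does not depend on the level, by the remark after Lemma~\ref{lem split}. Hence each cell is processed in polynomial time.
\end{proof}

\subsection{Approximation algorithm for a convex cover}

A \emph{convex cover of codimension $d$} for $H_0,\dots,H_m$ is a list of rational subspaces, each of codimension at most $d$, such that every nonnegative combination of the $H_i$ is positive semidefinite on at least one of them. The individual constraints need not become convex on any one of these subspaces. For this reason we use Shor's semidefinite relaxation~\cite{Shor87}.

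\begin{proposition}[Convex cover]
\label{prop cover}
For fixed $d$, there is a polynomial-time algorithm that solves every normalized system given together with a convex cover of codimension $d$.
\end{proposition}

\begin{proof}
Let $\theta := \delta/4$, $\tau := \theta^4/40$, and $\hat q_i(x) := q_i(x)+\theta\norm x^2$.

\smallskip
\noindent
\textbf{The algorithm.}
For each subspace $V$ of the cover, compute the orthogonal projector $\Pi$ onto $V^\perp$, and a rational $\tau$-net of the unit ball of $V^\perp$ that lies in $V^\perp \cap \B(0,2)$. A grid in a rational orthogonal basis of $V^\perp$, scaled to have norms in $[1/2,1]$, gives such a net of polynomial size. For each point $b$ of the net and each $t \in \tau\Z \cap [-2,2]$, use Lemma~\ref{lem ellipsoid}, with radius $\tau/(160n^2)$, to search for $(y,Y)$ such that
\begin{align}
& y \in \P, \qquad Y \succeq yy^\transp, \qquad \tr Y \le 2, \label{eq base}\\
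& \tr((H_i+\theta I)Y) + h_i^\transp y + c_i \le t \qquad i=0,\dots,m, \label{eq lifted}\\
& \tr(\Pi Y) - 2b^\transp y + \norm b^2 \le 2\tau . \label{eq fiber}
\end{align}
Lemma~\ref{lem LDL} provides separation for the semidefinite constraint. Return any $y$ found that is a $\delta$-solution, and report failure if there is none. This takes polynomial time.

\smallskip
\noindent
\textbf{Approximation guarantee.}
Assume that the system is feasible. Let $\hat x$ minimize $\max_i \hat q_i$ over $\P$, with value $\hat t$. Then $-2 \le \hat t \le \theta$. By the first order optimality conditions, there is a convex combination $\hat q$ of the $\hat q_i$ with
$$
\hat q(\hat x) = \hat t, \qquad \nabla\hat q(\hat x)^\transp(x-\hat x) \ge 0 \quad \text{for all } x \in \P .
$$
Its Hessian is $G+\theta I$, where $G$ is a convex combination of the $H_i$. Choose $V$ in the cover on which $G$ is positive semidefinite. Splitting any vector $z$ along $V$ and $V^\perp$, we get $G(z) \ge -2\norm z\norm{\Pi z} - \norm{\Pi z}^2$. Hence
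\begin{equation}
\label{eq strong}
G+\theta I \succeq (\theta/2) I - (3/\theta)\Pi .
\end{equation}
Choose $b$ and $t$ with $\norm{\Pi\hat x-b}^2 \le \tau$ and $\hat t+\tau \le t \le \hat t+2\tau$.

The set defined by~\eqref{eq base} contains a ball of radius $1/(8n^2)$ around $(0,I/(2n))$. On this set, the left-hand sides of~\eqref{eq lifted} and~\eqref{eq fiber} are affine and at most $10$ in absolute value. At $(\hat x,\hat x\hat x^\transp)$ these constraints have slack at least $\tau$. So they hold on the whole set obtained by shrinking~\eqref{eq base} toward this point by the factor $\tau/20$. Thus the search finds some $(y,Y)$.

Let $M := Y-yy^\transp + (y-\hat x)(y-\hat x)^\transp$. From~\eqref{eq fiber} and the choice of $b$, we have $\tr(\Pi M) \le 2 \cdot 2\tau+2\tau = 6\tau$. Combining the inequalities~\eqref{eq lifted} with the weights of $\hat q$, and using~\eqref{eq strong}, we obtain
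$$
\hat t+2\tau \ge \hat q(\hat x) + \nabla\hat q(\hat x)^\transp(y-\hat x) + \tr((G+\theta I)M) \ge \hat t + (\theta/2)\tr M - 18\tau/\theta .
$$
Therefore $\norm{y-\hat x}^2 \le \tr M \le 40\tau/\theta^2 = \theta^2$, and $\varphi(y) \le \varphi(\hat x)+2\theta \le 3\theta \le \delta$.
\end{proof}

To construct a cover in case (b), we use Del Pia's rational diagonalization and Maurey's sampling argument~\cite{Pis81}.

\begin{lemma}[Theorem~3 in \cite{DP26}]
\label{lem Jacobi}
Given a rational symmetric $H$, one can compute in polynomial time a positive integer $\zeta$ with the following property. For every rational $\alpha \in (0,1]$, one can compute in polynomial time a rational orthogonal $R$ and a rational diagonal $D$ such that $\norm{R^\transp H R-D}_F \le \alpha$, the matrices $D$ and $H$ have the same inertia, and the nonzero entries of $D$ are at least $1/\zeta$ in absolute value.
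\end{lemma}

\begin{lemma}
\label{lem covers}
Let $k$ be fixed. Under condition (b) or (c) of Theorem~\ref{th main}, a convex cover of codimension $4k^2(k+1)^2$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
In case (c), take all coordinate subspaces of codimension at most $k$.

In case (b), consider a Hessian $H_i$ that is not positive semidefinite, with eigenvalues $\lambda_1 \le \dots \le \lambda_n$. The hypothesis gives $\lambda_{k+1}>0$ and $\lambda_1 \ge -k\lambda_{k+1}$. Apply Lemma~\ref{lem Jacobi} with $\alpha := 1/(3\zeta)$, and order the columns of $R$ so that the diagonal of $D$ is $d_1 \le \dots \le d_n$. Then $d_{k+1} \ge 3\alpha$. By Weyl's inequality, $d_{k+1}-d_1 \le (k+1)(d_{k+1}+\alpha)$.

Let $\Pi_i$ be the orthogonal projector onto the span of the first $k$ columns of $R$. Set $t_i := d_{k+1}-\alpha>0$ and $X_i := 2(k+1)\Pi_i$. Since $d_{k+1}+\alpha \le 2t_i$,
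$$
H_i \succeq t_i I - (d_{k+1}-d_1)\Pi_i \succeq t_i(I-X_i) .
$$
Let $s := 4k(k+1)^2 = \norm{X_i}_F^2$. The cover consists of $\R^n$ and all intersections of at most $s$ of the subspaces $\ker \Pi_i$.

A nonnegative combination $G$ of the Hessians is either positive semidefinite, or satisfies $G \succeq t(I-X)$, where $t>0$ and $X$ is a convex combination of the $X_i$. In the second case, draw $s$ independent indices according to the weights of this combination, and let $\bar X$ be the average of the corresponding matrices. The expected value of $\norm{X-\bar X}_F^2$ is at most $s/s=1$. So $X \preceq I+\bar X$ for some outcome, and then $G \succeq -t\bar X$. Hence $G$ is positive semidefinite on $\ker \bar X$, which belongs to the cover.
\end{proof}

\section{Approximating mixed integer quadratically constrained programs}
\label{sec mixed}

\subsection{Auxiliary results}

We need three known polynomial-time algorithms, all of which are also stated in~\cite{DP26}.

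\begin{lemma}[Theorem~1.1 in \cite{DP25a}]
\label{lem full}
Given $\P$ and $p$, one can either detect that $\S$ is empty, or compute $p' \le p$, a full-dimensional rational polyhedron $\P' \subseteq \R^{n'}$, and an injective rational affine map that sends $\P'$ onto $\P$ and $\P' \cap (\Z^{p'} \times \R^{n'-p'})$ onto $\S$. If $\P$ satisfies a nontrivial equation in the integer variables alone, then $p' \le p-1$.
\end{lemma}

\begin{lemma}[\cite{Len83}]
\label{lem round}
Given a full-dimensional rational polytope in $\R^n$, one can compute an invertible rational affine map under which its image contains $\B(0,1)$ and is contained in $\B(0,n^{3/2})$.
\end{lemma}

\begin{lemma}[Lemma~5.2 in \cite{DP25b}]
\label{lem flat}
Let $\Lambda := c+B(\Z^p \times \R^{n-p})$, with $c$ rational and $B$ rational and nonsingular. Given a ball with rational center and rational radius $r$, one can either find a point of $\Lambda$ in the ball, or a nonzero rational vector $g$ with $B^\transp g \in \Z^p \times \{0\}^{n-p}$ and $2r\norm g \le p2^{p(p-1)/4}$.
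\end{lemma}

\subsection{Proof of Theorem~\ref{th main}}

\begin{proof}
In cases (b) and (c), we first compute a convex cover by Lemma~\ref{lem covers}.

The steps below restrict the functions by injective affine maps, multiply them by positive scalars, change their constant terms, and delete some of them. A convex subspace or a convex cover survives these operations: we replace each subspace by its preimage under the linear part of the map, which does not increase its codimension. Thus every normalized system that arises is solved by Proposition~\ref{prop hidden} in case (a), and by Proposition~\ref{prop cover} in cases (b) and (c).

The algorithm is recursive in $p$.

\smallskip
\noindent
\textbf{Step 1: Normalization.}
By Lemma~\ref{lem full}, we may assume that $\P$ is full-dimensional. If $n=0$, we test the only point. Otherwise, we apply Lemma~\ref{lem round} and scale by $1/n^2$, so that $\B(0,1/n^2) \subseteq \P \subseteq \B(0,1)$. Now $\S = \P \cap \Lambda$, with $\Lambda$ as in Lemma~\ref{lem flat}.

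We check and delete the constant constraints. We divide each nonconstant $q_i$ by the sum of the absolute values of the entries of $H_i$ and $h_i$, and we set $c_0 := 0$. A constraint with $c_i>1$ proves infeasibility. A constraint with $c_i<-1$ holds on all of $\P$ and is deleted. We are left with a normalized system, and $\abs{q_0} \le 1$ on $\P$. Let
$$
\delta := 1/\lceil 112n^6/\epsilon \rceil .
$$

\smallskip
\noindent
\textbf{Step 2: Continuous solutions.}
For each $t \in \delta\Z \cap [-1,1]$, we solve the normalized system $q_0-t,q_1,\dots,q_m$ with accuracy $\delta$. Let $Y$ be the set of the points returned.

To bound the ranges, we also use the set $Y_0 \subseteq \P$ of the points $0$, $\pm re^a$, and $\pm r(e^a+e^b)$ for $a \ne b$, where $r := 1/(2n^2)$. Let $R_i$ be the range of a nonconstant $q_i$ on $Y_0$. Taking first and second differences shows that the entries of $h_i$ are at most $R_i/(2r)$ in absolute value, and those of $H_i$ at most $3R_i/(2r^2)$. These absolute values sum to one. Hence $R_i \ge 1/(7n^6)$.

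\smallskip
\noindent
\textbf{Step 3: Rounding or partition.}
For each $y \in Y \cup Y_0$, we apply Lemma~\ref{lem flat} to the ball $\B((1-\delta)y,\delta/n^2)$, which is contained in $\P$.

Assume first that every call returns a point $x(y) \in \S$. Then $\norm{x(y)-y} \le 2\delta$, so $\abs{q_i(x(y))-q_i(y)} \le 4\delta$. The points obtained from $Y_0$ show that every nonconstant $q_i$ has
$$
r_i \ge \frac1{7n^6} - 8\delta \ge \frac1{14n^6}, \qquad \text{and so} \qquad \epsilon r_i \ge 8\delta .
$$
If $Y$ is empty, then the system with $t=1$ is infeasible, and we report infeasibility. Otherwise, we return a point $x^\diamond$ that minimizes $q_0$ among the $x(y)$ with $y \in Y$. It satisfies $q_i(x^\diamond) \le 5\delta \le \epsilon r_i$ for $i \ge 1$. If the instance has an optimal value $t^*$, then some value $t \in [t^*,t^*+\delta]$ of the grid gives a feasible system. Hence $q_0(x^\diamond) \le t^*+6\delta$. This is at most $t^*+\epsilon r_0$ if $q_0$ is nonconstant, and $q_0(x^\diamond)=t^*$ otherwise. So $x^\diamond$ is an $\epsilon$-approximate solution.

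Assume now that some call returns a vector $g$, which is possible only if $p \ge 1$. On $\Lambda$, the function $g^\transp(x-c)$ takes integer values. On $\P$, it varies by at most $2\norm g \le p2^{p(p-1)/4}n^2/\delta$. Thus $\S$ is covered by polynomially many parallel hyperplanes. By Lemma~\ref{lem full}, each of them gives an instance with at most $p-1$ integer variables.

We solve these instances recursively with the same $\epsilon$. We return a point with the smallest objective value among those obtained, or report infeasibility if there is none. The range of each $q_i$ on a sub-instance is at most $r_i$, and every feasible point belongs to some sub-instance. Hence the answer is correct.

\smallskip
\noindent
\textbf{Running time.}
The recursion has depth at most $p$, and each call creates polynomially many sub-instances of polynomial size. Each call also solves $O(1/\delta)$ normalized systems, where $1/\delta = O(n^6/\epsilon)$. For fixed $p$ and $k$, the total time is therefore polynomial in the size of the instance, the size of $\epsilon$, and $1/\epsilon$.
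\end{proof}

\end{document}
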